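# A Short Proof of the One-User Loss Bound for Price-Based Power Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lee and Kwon showed that their pricing algorithm for dividing a single resource loses less than the largest utility of one user, when each utility is concave, convex, S-shaped, or inverse-S-shaped. We give a short, self-contained proof of this strict bound. It assumes only that the utilities are continuous, nonnegative, nondecreasing, and not all zero. The loss is at most the cost of the unused resource, the unused resource is less than the demand of one user, and no user pays more than its utility. The proof needs no dual problem, subdifferential, or convex envelope. Asymptotic optimality follows when the largest utility of one user is negligible compared with the optimum.**

## I. Introduction

In network utility maximization, a resource such as transmission power is divided so that the sum of the users' utilities is as large as possible. When the utilities are not concave, there may be no price at which demand equals supply. In [1], a pricing algorithm is given for concave, convex, and S-shaped utilities. In [2], Lee and Kwon add inverse-S-shaped (IS-shaped) utilities and prove that their algorithm loses less than the largest utility of one user (see also the journal version [3]).

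The final calculation in [2] is short, but it has several prerequisites: the subdifferential of the dual function, six properties of the demand curves, an optimality criterion from [1], and positivity of the multiplier. In [4], [5], [6], related bounds are obtained for several constraints. These proofs convexify the problem and use the Shapley–Folkman lemma or an extreme-point argument. They bound the duality gap or the loss of a solution of the convexified problem, rather than the loss of the algorithm in [2].

In this paper, we derive the bound from the inequality that defines a demand. Summed over the users, this inequality bounds the loss. Evaluated at zero, it bounds each user's payment. The payment bound also gives an interval of prices, and connectedness supplies the required price in that interval.

The ingredients are classical. The summation is Everett's argument [7], and its reading as the cost of unused supply appears in [8]. Charging the loss to one marginal user goes back to Dantzig's knapsack bound [9] and is also the last step in [2], from which we take the rule for breaking ties. Bracketing a price between feasible and infeasible solutions is standard [10], as is the connectedness argument. Our contribution is an arrangement of these ideas that removes the prerequisites listed above. The final estimate is only modestly shorter than that of [2]. Most of the saving is in what must be established before it.

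Section II contains the proof. Section III applies it to the downlink, Section IV shows that the bound is tight, and Section V concludes.

## II. Basic Allocation Problem and Its Solution

Let $C>0$. For $\mathbf{x}\in[0,C]^N$, write $|\mathbf{x}|=\sum_i x_i$ and $U(\mathbf{x})=\sum_i U_i(x_i)$. The problem is

$$
\begin{array}{ll}
\text{maximize} & U(\mathbf{x})\\
\text{subject to} & |\mathbf{x}|\le C,\quad \mathbf{x}\in[0,C]^N .
\end{array}\tag{1}
$$

We make two assumptions.

(a) Each $U_i$ is continuous, nonnegative, and nondecreasing on $[0,C]$.

(b) $M=\max_i U_i(C)>0$.

These cover the utilities of [2], where the normalization $U_i(0)=0$ is implicit in the definition of $\lambda_i^{max}$. By compactness, (1) has an optimal solution $\mathbf{x}^o$.

We call $x\in[0,C]$ a *demand* of user $i$ at price $\lambda\ge0$ if it maximizes $U_i(x)-\lambda x$, that is, if

$$
U_i(y)-U_i(x)\le\lambda(y-x)\qquad\text{for all }y\in[0,C].\tag{2}
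$$

Demands exist by continuity. Taking $y=0$ gives the payment bound

$$
\lambda x\le U_i(x)\le M.\tag{3}
$$

A *demand vector* consists of one demand for each user, all at the same price. A price is *low* if it has a demand vector with $|\mathbf{x}|\ge C$, and *high* if it has one with $|\mathbf{x}|\le C$. Every price is at least one of the two. The price $0$ is low, since $C$ is then a demand of every user. By (3), every price $\lambda\ge NM/C$ is high.

*Lemma 1:* If $a\le b$, $a$ is low, and $b$ is high, then some price in $[a,b]$ is both low and high.

*Proof:* Condition (2) is closed in $(\lambda,x)$. Hence the pairs consisting of a price in $[a,b]$ and a demand vector at that price form a compact set. The low prices and the high prices in $[a,b]$ are projections of closed subsets of this set, so they are closed. Two nonempty closed sets that cover an interval must intersect. ∎

Taking $[a,b]=[0,NM/C]$ shows that the price required by the following algorithm exists.

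**Algorithm**

(a) Choose a price $\lambda$ and demand vectors $\mathbf{l},\mathbf{u}$ at $\lambda$ with $|\mathbf{l}|\le C\le|\mathbf{u}|$.

(b) Start from $\mathbf{u}$. While the total exceeds $C$, choose a user $i$ not chosen before and replace $u_i$ by $l_i$. Return the resulting vector $\mathbf{x}^*$.

Since $|\mathbf{l}|\le C$, step (b) stops after at most $N$ replacements, and $\mathbf{x}^*$ is a feasible demand vector.

The algorithm of [2] is a special case. It scans a finite list of prices, called breakpoints below, in decreasing order until it reaches a low one. If that price is also high, it performs step (b) in random order, with $\mathbf{l}$ and $\mathbf{u}$ the vectors of smallest and largest demands. Otherwise, it returns a demand vector of total $C$ at a price between that breakpoint and the preceding one, which is the case $\mathbf{l}=\mathbf{u}$. Thus the next theorem contains Theorem 1 of [2], for every outcome of the random choices.

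*Theorem 1:* Under assumptions (a) and (b), every output of the algorithm satisfies

$$
U(\mathbf{x}^o)-U(\mathbf{x}^*)<\max_i U_i(C).
$$

*Proof:* Let $s=C-|\mathbf{x}^*|$ be the unused resource. Summing (2) with $x=x_i^*$ and $y=x_i^o$ gives

$$
U(\mathbf{x}^o)-U(\mathbf{x}^*)\le\lambda\,(|\mathbf{x}^o|-|\mathbf{x}^*|)\le\lambda s.\tag{4}
$$

If $\lambda s=0$, we are done. Otherwise $s>0$, so step (b) made a last replacement, say for user $k$. The total exceeded $C$ before that replacement, so $s<u_k-l_k\le u_k$. By (3), $\lambda s<\lambda u_k\le M$. ∎

This completes the proof of the main result. We next let $N$ grow, with the utilities allowed to depend on $N$.

*Theorem 2:* Suppose that assumptions (a) and (b) hold for each $N$ and that $M/U(\mathbf{x}^o)\to0$. Then $U(\mathbf{x}^*)/U(\mathbf{x}^o)\to1$. In particular, this holds if $U(\mathbf{x}^o)\to\infty$ and the values $U_i(C)$ are uniformly bounded.

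*Proof:* By Theorem 1 and feasibility, $1-M/U(\mathbf{x}^o)<U(\mathbf{x}^*)/U(\mathbf{x}^o)\le1$. ∎

Theorem 2 of [2] does not state a uniform bound, but its proof uses one. Section IV shows that $U(\mathbf{x}^o)\to\infty$ alone is not sufficient.

*Remark 1:* The same argument gives the bound of [5] for problem (1). Let $\hat U_k$ be the least concave majorant of $U_k$. If $s=0$, then $\mathbf{x}^*$ is optimal by (4). If $s>0$, give the unused resource to the last replaced user $k$. By (2), the chord of $U_k$ from $l_k$ to $u_k$ has slope $\lambda$. Since $l_k<l_k+s<u_k$, we get $\hat U_k(l_k+s)\ge U_k(l_k)+\lambda s$. By (4), the remaining loss is at most

$$
\lambda s+U_k(l_k)-U_k(l_k+s)\le\sup_{[0,C]}\,(\hat U_k-U_k).
$$

The shapes of the utilities have played no role so far. They matter only for the particular price search in [2]. For completeness, we verify that this search succeeds.

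An S-shaped utility is convex on $[0,m]$ and concave on $[m,C]$ for some $m$. An IS-shaped utility has these pieces in the opposite order. The *breakpoint* of a user is

- the smallest price at which $0$ is a demand, for a convex or S-shaped utility;
- the largest price at which $C$ is a demand, for an IS-shaped utility;
- zero, for a concave utility.

The list scanned in [2] consists of these breakpoints and $0$. We take concavity to be strict, as [2] does implicitly when it treats demand as single-valued away from the breakpoints.

*Proposition 1:* Suppose, in addition to assumptions (a) and (b), that each $U_i$ is twice continuously differentiable and has one of the four shapes, with strictly concave pieces wherever it is concave by that classification. Then the price search of [2] succeeds.

*Proof:* We first show that a user has a unique demand except possibly at its breakpoint. Suppose that its smallest and largest demands at $\lambda$ are $v<w$. They cannot both lie in one strictly concave piece. Neither lies in the interior of a convex piece, since a convex function with an interior maximum is constant. Hence the utility is not of the concave type, and there are two cases.

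- If it is convex or S-shaped, then $v=0$. At every smaller price, $w$ is strictly better than $0$, so $\lambda$ is the breakpoint.
- If it is IS-shaped, then $w=C$. At every larger price, $v$ is strictly better than $C$, so $\lambda$ is the breakpoint.

Since $0$ is low, the scan stops at some low price $a$. If $a$ is high, step (b) applies. Otherwise, let $b$ be the preceding breakpoint, which is not low and is therefore high. If there is no preceding breakpoint, let $b=a+NM/C$. Lemma 1 gives a price in $[a,b]$ that is both low and high. It equals neither $a$ nor a preceding breakpoint, so it is not a breakpoint. Its demand vector is therefore unique and has total exactly $C$. ∎

## III. Downlink Power Allocation

In the single-cell model of [1], [2], the base-station has power budget $p_T>0$, and the signal to interference and noise ratio (SINR) of user $i$ is

$$
\gamma_i(\mathbf{p})=\frac{n_ig_ip_i}{\theta g_i(|\mathbf{p}|-p_i)+I_i},
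$$

where $n_i,g_i,I_i>0$ and $\theta\ge0$. Let the utility $V_i$ of user $i$ be a continuous, nonnegative, nondecreasing function of its SINR. Define

$$
U_i(p)=V_i\!\left(\frac{n_ig_ip}{\theta g_i(p_T-p)+I_i}\right),\qquad 0\le p\le p_T,
$$

and suppose that these functions are not all zero. They satisfy assumptions (a) and (b) with $C=p_T$.

For a feasible $\mathbf{p}$, the actual utility $\sum_iV_i(\gamma_i(\mathbf{p}))$ is at least $U(\mathbf{p})$, with equality at full power. Scaling all powers up by a common factor decreases no SINR, so the actual optimum is attained at full power, as observed in [1]. It therefore equals the optimum of (1).

By Theorem 1, the actual utility of the algorithm's output falls short of the optimum by less than $\max_iV_i(n_ig_ip_T/I_i)$. There is no need to check that the composite functions $U_i$ have one of the four shapes.

## IV. Numerical Example

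Let $C=1$ and, for $j=1,2,\ldots$, let

$$
U_{2j-1}(x)=2^{-j}\bigl(1-e^{-j2^{j+1}x}\bigr),\qquad U_{2j}(x)=jx^2 .
$$

These functions are smooth, increasing, and strictly concave or strictly convex. Take the first $N=2n$ users. Then $M=n$, and the largest breakpoint is $n$.

At price $n$, user $2n$ has the demands $0$ and $1$, and the other convex users demand $0$. Let $t$ be the total demand of the concave users. Their total utility is less than $\sum_j2^{-j}=1$, so (3) gives $nt<1$. Also $t>0$, since $U'_{2n-1}(0)=2n>n$.

Thus price $n$ is both low and high, and the algorithm of [2] replaces the demand of user $2n$ by $0$. It obtains $U(\mathbf{x}^*)<1$, while giving everything to user $2n$ yields $n$. Hence

$$
U(\mathbf{x}^o)-U(\mathbf{x}^*)>\Bigl(1-\frac1n\Bigr)M,
\qquad
\frac{U(\mathbf{x}^*)}{U(\mathbf{x}^o)}<\frac1n .
$$

The first inequality shows that $M$ in Theorem 1 cannot be replaced by $cM$ for any constant $c<1$. The second shows that divergence of the optimum alone does not imply asymptotic optimality.

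## V. Conclusion

We proved the strict one-user bound of Lee and Kwon for continuous, nonnegative, nondecreasing utilities that are not all zero. The proof uses the defining inequality of a demand twice, together with the stopping rule. A suitable price exists by compactness and connectedness. The four shapes are needed only to justify the particular way in which [2] searches for that price.
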